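# WHEN APPROXIMATELY CONVEX SETS ARE CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is approximately convex at one of its points, in the sense of Ngai and Penot, if its distance function is approximately convex there. We ask whether this property is really weaker than convexity around the point. For compact subsets of $L^1(\mu)$, with $\mu$ $\sigma$-finite and atomless, it is not. The same holds for compact subsets of any separable infinite dimensional Banach space after an arbitrarily small change of the norm. In any Banach space, a closed set whose firm normal cone at a point contains a plane is approximately convex there for all equivalent norms only if it is convex around that point. This conclusion also holds for closed subsets of $\mathbb R^n$ of zero $(n-1)$-dimensional measure. In contrast, $C^1$ hypersurfaces are approximately convex for every norm.

*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46B03, 46B20, 52A30.

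*Key words and phrases.* Approximately convex set, distance function, local convexity, renorming, space of integrable functions.

## 1. Introduction

Approximate convexity of functions [10] is a common extension of convexity and of strict differentiability. Ngai and Penot [11] carried it over to sets. They noted that imposing it on the indicator function gives nothing more than convexity, and for that reason they imposed it on the distance function $d_E$.

**Definition 1.1.** ([11]) A subset $E$ of a Banach space $X$ is *approximately convex at* $\overline x\in E$ if for every $\varepsilon>0$ there exists $\rho>0$ such that
$$d_E(x_t)\le (1-t)d_E(x_0)+t\,d_E(x_1)+\varepsilon t(1-t)\|x_0-x_1\| \tag{1.1}$$
for all $x_0,x_1\in B(\overline x,\rho)$ and $t\in[0,1]$, where $x_t:=(1-t)x_0+tx_1$.

Requiring (1.1) only for $x_0,x_1\in E$ gives the *intrinsic* approximate convexity of [11]. That notion does not depend on the norm and is close to subsmoothness ([3], [4], [12]). In $\mathbb R^n$ it is shared by all amenable sets and all prox-regular sets [8]. For the Euclidean norm, Definition 1.1 is also a true relaxation of convexity, since a set of positive reach has a locally semiconvex distance function near the set [6, Prop. 1.3].

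The question studied here is whether the passage from the indicator function to the distance function always achieves its purpose: *can Definition 1.1 force a set to be convex around $\overline x$?* One would not expect so. The error in (1.1) is of first order, whereas a smooth curve departs from its chords only at second order. Nevertheless the answer is positive in three situations.

In Section 3 we treat $L^1(\mu)$ with its usual norm, $\mu$ being $\sigma$-finite and atomless. If a compact set satisfies (1.1) near $\overline x$ for a single $\varepsilon<2$, then it is convex around $\overline x$. Every set satisfies (1.1) with $\varepsilon=2$, so the constant is optimal. The result fails if $\mu$ has an atom and $\dim L^1(\mu)\geq 2$, and it fails for weakly compact sets.

In Section 4 we show that every separable infinite dimensional Banach space has norms, arbitrarily close to the given one, for which a compact set is approximately convex only at the points around which it is convex.

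In Section 5 we consider sets which are approximately convex at $\overline x$ for all equivalent norms. Such a closed set is convex around $\overline x$ as soon as its firm normal cone at $\overline x$ contains a plane or, in $\mathbb R^n$, as soon as it has zero $(n-1)$-dimensional measure. This determines the $C^1$ submanifolds with that property. The possible dependence of Definition 1.1 on the norm was raised in [11, Section 3].

The closest earlier results known to us belong to approximation theory. Tsar'kov [13] proved that boundedly compact suns in atomless $L^1$ are convex, and Alimov and Shchepin [1] obtained convexity of suns in certain directions in any normed space. Being a sun is an exact and global condition, and in general it is not comparable with (1.1). A circle in the Euclidean plane is approximately convex and is not a sun. The union of the coordinate axes in $\ell_\infty^2$ is a sun and satisfies (1.1) near the origin for no $\varepsilon<2$. We do not use these results. From the theory of Chebyshev sets (see [2]) we borrow the idea of deducing convexity from the well-posedness of a family of linearly perturbed minimization problems.

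## 2. Preliminaries

All spaces are real. We write $B(\overline x,\rho)$ for the open ball with center $\overline x$ and radius $\rho$, and $r_+:=\max(r,0)$. The *firm* (or Fréchet) *normal cone* $N^-(E,\overline x)$ is the set of $x^*\in X^*$ such that $\langle x^*,x-\overline x\rangle\le o(\|x-\overline x\|)$ for $x\in E$. We say that $E$ is *convex around* $\overline x$ (resp. *compact around* $\overline x$) if its intersection with some closed ball of positive radius centered at $\overline x$ is convex (resp. compact). Neither property depends on the choice of an equivalent norm.

**Definition 2.1.** The *defect* $\gamma(E,\overline x)$ of $E$ at $\overline x\in E$ is the infimum of the numbers $\varepsilon>0$ for which (1.1) holds on some ball $B(\overline x,\rho)$. When an equivalent norm $N$ is used, we write $\gamma_N$ and $d_E^N$.

Thus $E$ is approximately convex at $\overline x$ if and only if $\gamma(E,\overline x)=0$. A function which is Lipschitzian with rate $c$ satisfies the analogue of (1.1) with $\varepsilon=2c$, so $\gamma(E,\overline x)\le2$.

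On $B(\overline x,\rho/2)$ the distance functions of $E$ and $E\cap B(\overline x,\rho)$ coincide. Hence the defect depends only on the part of $E$ near $\overline x$, and it vanishes when $E$ is convex around $\overline x$.

If $E$ is closed and is not convex around $\overline x$, then every ball centered at $\overline x$ contains a *gap* of $E$, that is, a pair of distinct points $p,q\in E$ such that the open segment $]p,q[$ misses $E$. Indeed, the ball contains a segment which has its ends in $E$ and is not contained in $E$, and one takes a component of its part outside $E$.

The next result shows that some smallness assumption is needed in all our theorems.

**Proposition 2.2.** *Let $G$ be a real function defined near $\overline x$ and strictly differentiable at $\overline x$, with $G(\overline x)=0$ and $G'(\overline x)\ne0$. Then the sets $\{G\le0\}$ and $\{G=0\}$ are approximately convex at $\overline x$ for every equivalent norm.*

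*Proof.* Fix the norm, let $E:=\{G\le0\}$, and normalize $G$ so that $g:=G'(\overline x)$ has norm $1$. Given $\eta\in(0,1/5)$, pick a unit vector $u$ with $g(u)>1-\eta$, and $r>0$ such that
$$G(z+k)\le G(z)+g(k)+\eta\|k\|\qquad\text{whenever } z,\ z+k\in B(\overline x,r).$$
Let $x,x+h\in B(\overline x,r/10)$ and $z\in E\cap B(\overline x,r/5)$. Set $s:=g(h)+5\eta\|h\|$. If $s\ge0$, let $w:=-su$. If $s<0$, let $w$ be the point of the segment $[0,x-z]$ with norm $\min(-s,\|x-z\|)$. In both cases
$$\|w\|\le2\|h\|,\qquad g(w)\le-s+2\eta\|h\|,\qquad\|x-z-w\|\le(\|x-z\|+s)_+ .$$
The vector $k:=h+w$ satisfies $g(k)\le-3\eta\|h\|\le-\eta\|k\|$, so $z+k\in E$. Taking the infimum over $z$, we get
$$d_E(x+h)\le\big(d_E(x)+g(h)+5\eta\|h\|\big)_+ .$$
Now let $x_0,x_1\in B(\overline x,r/10)$. If $d_E(x_t)=0$, then (1.1) is clear. Otherwise
$$d_E(x_t)\le d_E(x_i)+g(x_t-x_i)+5\eta\|x_t-x_i\|\qquad(i=0,1),$$
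and averaging with weights $1-t$ and $t$ gives (1.1) with $\varepsilon=10\eta$.

The same applies to $\{G\ge0\}$. By the intermediate value theorem, $d_{\{G=0\}}=\max(d_{\{G\le0\}},d_{\{G\ge0\}})$ near $\overline x$, and (1.1) is preserved under maxima. □

**Remark 2.3.** In particular, for $1<p<2$ the hypograph of $r\mapsto|r|^p$ is approximately convex at the origin, contrary to the last assertion of [11, Example 4.4]. What fails for the Euclidean norm is the approximate convexity of its distance function at the points $(0,s)$ with $s>0$.

## 3. Approximately convex sets and integrable functions

In this section $(\Omega,\mu)$ is a $\sigma$-finite measure space and $\lambda$ is the Lebesgue measure on $[0,1]$. We set $X:=L^1(\mu)$ and $\widetilde X:=L^1(\mu\otimes\lambda)$, and we identify $X$ with the subspace of $\widetilde X$ formed by the functions which do not depend on the second variable. The main step requires no compactness.

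**Proposition 3.1.** *Let $E$ be a closed subset of $X$, let $p,q\in E$, and let $c\in[0,1/2)$. Suppose that*
$$d_E\Big(\frac{\xi_0+\xi_1}2\Big)\le\frac{d_E(\xi_0)+d_E(\xi_1)}2+c\|\xi_0-\xi_1\| \tag{3.1}$$
*for all $\xi_0,\xi_1\in\widetilde X$ lying between $\min(p,q)$ and $\max(p,q)$. Then $(p+q)/2\in E$.*

*Proof.* We may suppose $p\ne q$. Let $m:=(p+q)/2$ and $e:=(q-p)/2$, and let $\nu$ be the finite measure $|e|\mu$. Denote by $I\subset L^1(\nu)$ and $\widetilde I\subset L^1(\nu\otimes\lambda)$ the sets of functions with values in $[-1,1]$. In this proof, norms of such functions are those of $L^1(\nu)$ and $L^1(\nu\otimes\lambda)$.

The map $\xi\mapsto m+e\xi$ is an affine isometry from $\widetilde I$ onto the order interval of the statement. Thus $F(\xi):=d_E(m+e\xi)$ satisfies the analogue of (3.1) on $\widetilde I$. Its restriction $f$ to $I$ is nonnegative and Lipschitzian with rate $1$, and $f(1)=f(-1)=0$. We have to show that $f(0)=0$.

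We first note that
$$F(\xi)=\inf_{u\in I}\big(f(u)+\|\xi-u\|\big)\qquad(\xi\in\widetilde I). \tag{3.2}$$
The inequality $\le$ is clear. Conversely, given $z\in E$, let $m+eu$ be the truncation of $z$ between $\min(p,q)$ and $\max(p,q)$. Then the distance from $m+e\xi$ to $z$ is the sum of $\|\xi-u\|$ and of the distance from $m+eu$ to $z$. It is therefore at least $\|\xi-u\|+f(u)$.

Fix $\eta\in(0,1/8]$. For $\varphi$ in $\Phi:=\{\varphi\in L^\infty(\nu):|\varphi|\le1/4\}$, set
$$H_\varphi(u):=f(u)+\int(\eta u^2+\varphi u)\,d\nu,\qquad\Gamma(\varphi):=\inf_{u\in I}H_\varphi(u).$$

*Step 1. For each $\varphi\in\Phi$, all minimizing sequences of $H_\varphi$ converge in $L^1(\nu)$ to the same point.*

Let $\delta>0$ and let $u_0,u_1\in I$ satisfy $H_\varphi(u_i)\le\Gamma(\varphi)+\delta$. Define functions on $\Omega$ by
$$a:=\frac{u_0+u_1}2,\qquad r:=\frac{|u_1-u_0|}2,\qquad k:=\eta r,\qquad\sigma:=\varphi+2\eta a .$$
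Then $0\le k\le1/8$ and $|\sigma|\le1/2$. For each $\omega\in\Omega$, divide $[0,1]$ into three consecutive intervals of lengths
$$k,\qquad\frac{1-k+\sigma}2,\qquad\frac{1-k-\sigma}2,$$
all evaluated at $\omega$. For $v\in\{u_0,u_1,a\}$, let $\xi_v\in\widetilde I$ be the function such that $\xi_v(\omega,\cdot)$ takes the values $v$, $a-r$ and $a+r$ on these intervals, respectively. Then $\xi_a$ is the midpoint of $\xi_{u_0}$ and $\xi_{u_1}$, and
$$\|\xi_{u_0}-\xi_{u_1}\|=2\eta\int r^2\,d\nu . \tag{3.3}$$

Fix $\omega$ and omit it from the notation. For $s\in[-1,1]$ we have
$$\int_0^1|\xi_v-s|\,d\lambda=k|v-s|+\psi(s),$$
where $\psi$ is continuous, equals $(1-k)r+\sigma(s-a)$ on $[a-r,a+r]$, has slope $-(1-k)$ to the left of this interval, and has slope $1-k$ to its right. We compare $\psi$ with
$$h(s):=\eta s^2+\varphi s=h(a)+\sigma(s-a)+\eta(s-a)^2 .$$
Let $C:=(1-k)r-h(a)-\eta r^2$, which is a bounded measurable function of $\omega$. For $|s-a|\le r$ we get
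$$\psi(s)-h(s)=C+\eta\big(r^2-(s-a)^2\big)\ge C+k\big(r-|s-a|\big).$$
In particular $\psi-h=C$ at $s=u_0$ and at $s=u_1$. For the remaining $s\in[-1,1]$ we have $\psi(s)-h(s)\ge C$, because $|h'|\le1/2\le1-k$ on $[-1,1]$. Consequently
$$k|a-s|+\psi(s)\ge h(s)+C+\eta r^2\qquad\text{for all }s\in[-1,1].$$

Integrating with respect to $\nu$ and using (3.2), we obtain
$$F(\xi_a)\ge\Gamma(\varphi)+\int C\,d\nu+\eta\int r^2d\nu,$$
$$F(\xi_{u_i})\le f(u_i)+\|\xi_{u_i}-u_i\|=H_\varphi(u_i)+\int C\,d\nu\qquad(i=0,1).$$
With (3.1) and (3.3), these estimates yield
$$(1-2c)\,\eta\int r^2d\nu\le\delta .$$
Hence minimizing sequences are Cauchy in $L^2(\nu)$, and so in $L^1(\nu)$, and they have a common limit. This limit minimizes $H_\varphi$, which is continuous on $I$.

*Step 2. Choice of $\varphi$.*

The function $\Gamma$ is an infimum of weak* continuous affine functions, so it attains its maximum over the weak* compact set $\Phi$ at some $\varphi$. Let $\overline u$ be the minimizer of $H_\varphi$ given by Step 1. Set $\varphi':=\frac14\operatorname{sgn}\overline u$ and $\varphi_t:=\varphi+t(\varphi'-\varphi)\in\Phi$ for $t\in(0,1)$. Choose $w_t\in I$ with $H_{\varphi_t}(w_t)\le\Gamma(\varphi_t)+t^2$. By maximality of $\Gamma(\varphi)$,
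$$H_\varphi(w_t)+t\int(\varphi'-\varphi)w_t\,d\nu\le\Gamma(\varphi)+t^2 .$$
It follows that $H_\varphi(w_t)\to\Gamma(\varphi)$ as $t\to0_+$, so $w_t\to\overline u$ by Step 1. It also follows that $\int(\varphi'-\varphi)w_t\,d\nu\le t$. In the limit, $\int\varphi\overline u\,d\nu\ge\frac14\|\overline u\|$. Therefore
$$\tfrac14f(0)\le f(\overline u)+\tfrac14\|\overline u\|\le H_\varphi(\overline u)\le\tfrac12\big(H_\varphi(1)+H_\varphi(-1)\big)=\eta\,\nu(\Omega).$$
Since $\eta$ is arbitrarily small, $f(0)=0$. □

**Corollary 3.2.** *Let $E$ be any closed subset of $X$ and let $\overline x\in E$. If (1.1) holds with some $\varepsilon<2$ on the ball $B(\overline x,\rho)$ of $\widetilde X$, then $E\cap B(\overline x,\rho/2)$ is convex.*

*Proof.* Let $p,q\in E\cap B(\overline x,\rho/2)$. Any $\xi$ between $\min(p,q)$ and $\max(p,q)$ satisfies $|\xi-\overline x|\le|p-\overline x|+|q-\overline x|$, so it belongs to $B(\overline x,\rho)$. Proposition 3.1 applies with $c=\varepsilon/4$. Thus $E\cap B(\overline x,\rho/2)$ is stable under taking midpoints. As $E$ is closed, this set is convex. □

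When $\mu$ has no atom and the set is compact, the second variable can be imitated within $\Omega$.

**Lemma 3.3.** *Suppose $\mu$ is atomless. Let $K\subset X$ be compact, let $\xi_0,\xi_1\in\widetilde X$ and let $\delta>0$. There exist $x_0,x_1\in X$ such that*
$$\big|\,\|\alpha x_0+\beta x_1-z\|-\|\alpha\xi_0+\beta\xi_1-z\|\,\big|\le\delta\qquad\text{for all }\alpha,\beta\in[-1,1],\ z\in K\cup\{0\}.$$

*Proof.* Choose disjoint sets $A_1,\dots,A_n$ of finite positive measure, and a partition of $[0,1]$ into intervals $J_1,\dots,J_l$ of equal length, with the following two properties. Each $z\in K$ is within $\delta/4$ of the span of the functions $1_{A_i}$. Moreover, $\xi_0$ and $\xi_1$ are within $\delta/4$ of elements $\xi_0'$ and $\xi_1'$ of the span of the functions $1_{A_i\times J_j}$.

Split each $A_i$ into $l$ sets $A_{ij}$ of equal measure. The linear map $T$ sending $1_{A_i\times J_j}$ to $1_{A_{ij}}$ is an isometry which fixes each $1_{A_i}$. The points $x_0:=T\xi_0'$ and $x_1:=T\xi_1'$ have the required property. □

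**Theorem 3.4.** *Let $\mu$ be $\sigma$-finite, with $\dim L^1(\mu)\ge2$. The following assertions are equivalent:*

(a) *$\mu$ is atomless;*

(b) *if a closed set $E\subset L^1(\mu)$ is compact around $\overline x\in E$, then either $E$ is convex around $\overline x$ or $\gamma(E,\overline x)=2$;*

(c) *every compact subset of $L^1(\mu)$ which is approximately convex at one of its points is convex around that point.*

*Proof.* (a)⇒(b) The statement being local, we may suppose $E$ is compact. Assume that (1.1) holds with some $\varepsilon<2$ on the ball $B(\overline x,\rho)$ of $X$. Let $\xi_0,\xi_1$ belong to the corresponding ball of $\widetilde X$, and apply Lemma 3.3 with $K:=E$. For small $\delta$, the resulting points $x_0,x_1$ lie in $B(\overline x,\rho)$. For every $t\in[0,1]$, the numbers $d_E(x_t)$ and $d_E((1-t)\xi_0+t\xi_1)$ differ by at most $\delta$, and so do $\|x_0-x_1\|$ and $\|\xi_0-\xi_1\|$. Letting $\delta\to0_+$, we see that (1.1) holds on the ball of $\widetilde X$. Corollary 3.2 gives the conclusion.

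(b)⇒(c) is obvious.

(c)⇒(a) If $\mu$ has an atom, then $L^1(\mu)$ is isometric to a product $\mathbb R\times W$ with $W\ne\{0\}$ and norm $|s|+\|y\|$. Let $w$ be a unit vector of $W$ and let $E:=\{(s,s^2w):|s|\le1/2\}$. Since $s\mapsto s^2$ is Lipschitzian with rate $1$ on $[-1/2,1/2]$, we have $d_E(s,y)=\|y-s^2w\|$ for $|s|\le1/2$. This function satisfies (1.1) with the error term $t(1-t)(s_0-s_1)^2$. Hence $E$ is approximately convex at $0$, although it is not convex around $0$. □

By the Tietze–Nakajima theorem, in the form given by Klee [7], a closed connected subset of a normed space which is convex around each of its points is convex. We get a global consequence.

**Corollary 3.5.** *A compact connected subset of $L^1[0,1]$ is approximately convex at each of its points if and only if it is convex.*

**Example 3.6.** The functions $\omega\mapsto\cos(2\pi\omega+s)$, $s\in\mathbb R$, form a circle in a plane of $L^1[0,1]$ on which the norm is Euclidean. As a subset of that plane, the circle is approximately convex. As a subset of $L^1[0,1]$, it has defect $2$ at every point.

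The next example shows that weak compactness is not sufficient in Theorem 3.4.

**Example 3.7.** In $L^1[0,1]$, with $A:=[0,1/2]$ and $A':=(1/2,1]$, let
$$G(z):=-\int_{A'}z-\Big(\int_Az\Big)^2,\qquad E:=\{z:|z|\le1,\ G(z)\le0\}.$$
The set $E$ is weakly compact. It is not convex around $0$, since for small $s>0$ it contains $\pm2s1_A-2s^21_{A'}$ but not the midpoint of these two functions.

For $|u|\le1$ we have $d_E(u)=G(u)_+$. Indeed, $G$ is Lipschitzian with rate $1$ on $\{|z|\le1\}$, and one reaches $E$ by increasing $u$ on $A'$ by a total mass $G(u)_+\le\int_{A'}(1-u)$. Denoting by $T$ the truncation to $[-1,1]$, we get
$$d_E(x)=\max\Big\{\|x-Tx\|,\ \ \|x-Tx\|-\int_{A'}Tx-\Big(\int_ATx\Big)^2\Big\}.$$
The functions $\|x-Tx\|$ and $\|x-Tx\|-\int_{A'}Tx$ are integrals of convex integrands. The remaining term is Lipschitzian with rate $2\rho$ on $B(0,\rho)$. Thus $E$ is approximately convex at $0$.

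## 4. Approximately convex sets and renormings

We now show that the phenomenon of Theorem 3.4 occurs in every separable infinite dimensional space after a small change of the norm. The idea is to give the unit ball edges in a dense set of directions. Seen along a direction close to that of a gap, the two ends of the gap become very near each other, while the gap remains visible.

We use the theorem of Krein, Krasnoselskii and Milman [9, Lemma 2.c.8]: if $F$ and $G$ are finite dimensional subspaces of a normed space and $\dim G>\dim F$, there exists $u\in G$ with $\|u\|=d_F(u)=1$. Its use to construct a biorthogonal sequence follows Day [5].

**Theorem 4.1.** *Let $Z$ be a separable infinite dimensional closed subspace of a Banach space $X$, and let $\theta\in(0,1/3]$. There exists a norm $N$ on $X$ such that*
$$(1+\theta)^{-1}\|\cdot\|\le N\le(1+\theta)\|\cdot\|$$
*and which has the following property. If a closed set $E\subset Z$ is compact around $\overline x\in E$, then either $E$ is convex around $\overline x$ or $\gamma_N(E,\overline x)\ge\theta/6$.*

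*Proof.* Let $(a_n)$ be a dense sequence of $Z$. We construct inductively $u_n\in Z$ and $f_n\in X^*$. Let $F_n$ be the span of $a_1,\dots,a_n,u_1,\dots,u_{n-1}$. The quoted theorem provides $u_n\in Z\cap\bigcap_{j<n}\ker f_j$ with $\|u_n\|=d_{F_n}(u_n)=1$. The Hahn–Banach theorem then provides $f_n$ vanishing on $F_n$, with $\|f_n\|=f_n(u_n)=1$. Thus $f_j(u_n)=0$ for $j\ne n$, and $(f_n)\to0$ uniformly on compact subsets of $Z$.

Let $V_n$ be the span of $u_n$ and $a_n$, and set
$$N(x):=\max\Big\{\frac{\|x\|}{1+\theta},\ \sup_n\big(|f_n(x)|+\theta\,d_{V_n}(x)\big)\Big\}.$$
This is a norm satisfying the required estimates. Moreover
$$N(Ru_n\pm a_n)\le R\qquad\text{whenever }\|a_n\|\le\theta R. \tag{4.1}$$
Indeed, the first term is at most $R$, the term of index $n$ equals $R$, and each other term is at most $\theta R+\theta(1+\theta)R\le R$.

Now suppose $E$ is not convex around $\overline x$. We may assume that $\overline x=0$ and that $E$ is compact. Given $R>0$, choose a gap $p,q$ of $E$ in $B(0,\theta R/2)$. Set $m:=(p+q)/2$, $e:=(q-p)/2$ and $K:=E-m$. Take $\kappa\in(0,\theta R/2)$ such that $d_K(se)\ge\kappa$ for $|s|\le1/2$. Then take $j$ such that $|f_j|\le\kappa/8$ on $K$, and let
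$$a:=e+\kappa u_j .$$
We have $\|a\|<\theta R$. Since $e\in K$, we also have $f_j(a)\ge7\kappa/8$.

Let $z\in K$ and $s\in\mathbb R$. If $|s|\le1/2$, then $\|z-sa\|\ge\kappa/2$. If $|s|\ge1/2$, then
$$\|z-sa\|\ge|s|f_j(a)-|f_j(z)|\ge5\kappa/16 .$$
Hence $d_{\mathbb Ra}\ge5\kappa/16$ on $K$.

Let $n\to\infty$ along a subsequence for which $a_n\to a$. Since $a\ne0$, the functions $d_{\mathbb Ra_n}$ converge to $d_{\mathbb Ra}$ uniformly on $K$. For any scalars $s,s'$, the norm $\|z-sa_n-s'u_n\|$ is at least $|s'|-|f_n(z)|$ and at least $d_{\mathbb Ra_n}(z)-|s'|$. Therefore
$$2d_{V_n}(z)\ge d_{\mathbb Ra_n}(z)-|f_n(z)| .$$
We can thus fix $n$ so that
$$\|a_n\|\le\theta R,\qquad2(1+\theta)\|a_n-e\|\le3\kappa,\qquad\theta\,d_{V_n}(z)-|f_n(z)|\ge\theta\kappa/8\quad\text{for all } z\in K .$$

The points $x_0:=p+Ru_n+a_n$ and $x_1:=q+Ru_n-a_n$ lie in $B(0,2R)$. By (4.1), $d_E^N(x_i)\le R$ for $i=0,1$. Since $x_0-x_1=2(a_n-e)$, we have $N(x_0-x_1)\le3\kappa$. The midpoint of $x_0$ and $x_1$ is $m+Ru_n$, and
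$$d_E^N(m+Ru_n)=\inf_{z\in K}N(Ru_n-z)\ge\inf_{z\in K}\big(R-|f_n(z)|+\theta\,d_{V_n}(z)\big)\ge R+\theta\kappa/8 .$$
So (1.1) for the norm $N$ at these points requires $3\varepsilon\kappa/4\ge\theta\kappa/8$, that is, $\varepsilon\ge\theta/6$. As $R$ is arbitrary, the result follows. □

**Corollary 4.2.** *For a separable Banach space $X$ of dimension at least $2$, the following assertions are equivalent:*

(a) *$X$ is infinite dimensional;*

(b) *for some equivalent norm, every compact set which is approximately convex at one of its points is convex around that point.*

*Proof.* (a)⇒(b) is Theorem 4.1 with $Z=X$. If $X=\mathbb R^n$, a compact neighborhood of $0$ in the hypersurface $\{x_2=x_1^2\}$ violates (b) for every norm, by Proposition 2.2. □

## 5. Approximate convexity for all norms

In this section the norm is allowed to depend on the set. Compactness can then be replaced by a condition on a single normal cone, and finite dimensional spaces are included.

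**Theorem 5.1.** *Let $E$ be a closed subset of a Banach space $X$, and let $\overline x\in E$ be such that $N^-(E,\overline x)$ contains a two dimensional linear subspace. Then $E$ is approximately convex at $\overline x$ for every equivalent norm if and only if it is convex around $\overline x$.*

Let us first reformulate the assumption. We take $\overline x=0$ and denote by $Y$ the common kernel of the functionals in the given subspace. We identify $X$ with $Y\times\mathbb R^2$ and set
$$|v|:=\max(|v_1|,|v_2|),\qquad\|(y,v)\|:=\max(\|y\|,|v|).$$
The assumption then reads:
$$\text{for every }\varepsilon>0\text{, one has }|v|\le\varepsilon\|y\|\text{ for all }(y,v)\in E\text{ close enough to }0. \tag{5.1}$$

Let $\mathcal N$ be the set of *product norms* on $X$, that is, of norms $N$ such that
$$\|(y,v)\|\le N(y,v)\le\|y\|+|v| .$$
It is a complete metric space for the distance $\sup_{\|x\|\le1}|N(x)-N'(x)|$. The sufficiency in Theorem 5.1 was noted in Section 2. The necessity follows from a more precise statement.

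**Proposition 5.2.** *Suppose the closed set $E$ contains $0$, satisfies (5.1), and is not convex around $0$. Then $\gamma_N(E,0)\ge1/20$ for all $N$ in a dense $G_\delta$ subset of $\mathcal N$.*

*Proof.* For $\rho>0$, let $U_\rho$ be the set of $N\in\mathcal N$ for which (1.1), written for $N$ with $\varepsilon=1/20$, fails for some $x_0,x_1\in B(0,\rho)$ and some $t$. This set is open, because $d_E^N(x)$ depends continuously on $N$. By Baire's theorem it suffices to show that each $U_\rho$ is dense.

*A reduction.* Let $N_0\in\mathcal N$ and $\tau\in(0,1/2)$. The norm $N_1:=\max(\|\cdot\|,N_0/(1+\tau))$ belongs to $\mathcal N$, and $N_1(y,v)=|v|$ whenever $\|y\|\le\tau|v|$.

Given $R>0$, let $C$ be a closed convex symmetric set containing $\{(y,v):|v|+\tau\|y\|\le R\}$. Then
$$D:=C\cap\{N_1\le R\}$$
is the closed ball of radius $R$ of a norm $N\in\mathcal N$, and $N_0/(1+\tau)\le N\le(1+\tau)N_0$. Moreover
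$$(y,v)\in C,\quad|v|=R,\quad\|y\|\le\tau R\quad\Longrightarrow\quad(y,v)\in D. \tag{5.2}$$

We shall find $R<\rho/2$, a set $C$, a number $t\in(0,1)$ and points $x_0,x_1\in E+D$ of norm at most $2R$, such that $x_0-x_1\in\{0\}\times\mathbb R^2$ and
$$d_{E+D}(x_t)>\tfrac1{20}\,t(1-t)\|x_0-x_1\| . \tag{5.3}$$
This will prove that $N\in U_\rho$, and hence the density. Indeed, $d_E^N(x_i)\le R$ and $N(x_0-x_1)=\|x_0-x_1\|$, while
$$d_{E+D}\le d^N_{E+D}\le(d_E^N-R)_+$$
gives $d_E^N(x_t)\ge R+d_{E+D}(x_t)$.

By (5.1), we may take $R$ so small that $|v|\le\tau\|y\|/8$ on $E_0:=E\cap B(0,4R)$. Every point of $E+D$ at distance less than $R$ from $x_t$ belongs to $E_0+D$.

*Case 1: near $0$, the set $E$ is contained in $Y\times\{0\}$.* Decreasing $R$, we may suppose $E_0\subset Y\times\{0\}$. Choose a gap $(p,0),(q,0)$ of $E$ in $B(0,\tau R)$, and set $m:=(p+q)/2$, $e:=(q-p)/2$. Take $\ell\in Y^*$ with $\ell(e)=1$ and $\|\ell\|=1/\|e\|$. For $0<\kappa\le\tau\|e\|/2$, the set
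$$C:=\Big\{(y,v):\max\big(|v_1-\kappa\ell(y)|,\ |v_2+\kappa\ell(y)|\big)+\tfrac\tau2\,d_{\mathbb Re}(y)\le R\Big\}$$
is of the type described above. By (5.2), $D$ contains $(e,R,R-\kappa)$ and $(-e,R-\kappa,R)$. Hence $E+D$ contains
$$x_0:=(m,R,R-\kappa),\qquad x_1:=(m,R-\kappa,R),$$
and $\|x_0-x_1\|=\kappa$.

Suppose that $(z,0)\in E_0$ and $(y,v)\in D$ satisfy $\|(z+y,v)-x_{1/2}\|<\kappa/8$. Then $v_1,v_2>R-5\kappa/8$, and the definition of $C$ gives
$$\kappa|\ell(y)|+\tfrac\tau2\,d_{\mathbb Re}(y)<5\kappa/8 .$$
Thus $|\ell(y)|<5/8$ and $\|y-\ell(y)e\|\le2d_{\mathbb Re}(y)\le5\kappa/(2\tau)$. It follows that $z$ is within $3\kappa/\tau$ of the segment $m+[-5/8,5/8]e$. This compact segment, viewed in $Y\times\{0\}$, misses $E$, so this is impossible for small $\kappa$. For such a $\kappa$ we have $d_{E+D}(x_{1/2})\ge\kappa/8$, and (5.3) holds with $t=1/2$.

*Case 2: there are points $(y,v)\in E$ with $v\ne0$ arbitrarily close to $0$.* Let $\beta_0(s):=\tau(s-\tau R/2)$ and
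$$P:=\{(y,v)\in E_0:\ v\ne0,\ 4|v|>\beta_0(\|y\|)\}.$$
The set $P$ is nonempty, since $\beta_0$ is negative near $0$. Its points satisfy $0<\|y\|<\tau R$, because $4|v|\le\tau\|y\|/2$ on $E_0$. Set
$$\delta:=\sup_{(y,v)\in P}\frac{4|v|}{\|y\|}\in(0,\tau/2],\qquad\beta(s):=\max\big(\delta s,\beta_0(s)\big)\quad(s\ge0).$$
The function $\beta$ is convex, increasing and Lipschitzian with rate $\tau$, and $\beta(0)=0$. By construction,
$$4|v|\le\beta(\|y\|)\qquad\text{for all }(y,v)\in E_0. \tag{5.4}$$

Pick $(b,c)\in P$ with $8|c|\ge\delta\|b\|$. Then $4|c|\le\beta(\|b\|)\le8|c|$. Permuting the two coordinates of $\mathbb R^2$ or changing their signs does not affect the preceding properties, so we may assume $c_2=|c|$. Let
$$C:=\{(y,v):|v_1|+\beta(\|y\|)\le R\},$$
which is again of the required type. By (5.2), $D$ contains $(0,R,R)$ and $(-b,R-\beta(\|b\|),R)$. Adding $0\in E$ to the first point and $(b,c)\in E$ to the second, we see that $E+D$ contains
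$$x_0:=(0,R,R),\qquad x_1:=(0,R-h,R+c_2),$$
where $h:=\beta(\|b\|)-c_1\in[3c_2,9c_2]$. In particular $\|x_0-x_1\|\le9c_2$.

We claim that $d_{E+D}(x_t)\ge tc_2/2$ for small $t>0$. This implies (5.3). If the claim fails, then for arbitrarily small $t$ there are $(y,v)\in E_0$ and $(y',v')\in D$ such that
$$\|(y+y',v+v')-(0,R-th,R+tc_2)\|<tc_2/2 .$$
Since $v_2'\le R$, the last coordinate gives $v_2>tc_2/2$. The component in $Y$ gives
$$v_1'\le R-\beta(\|y'\|)\le R-\beta(\|y\|)+tc_2/2 .$$
The remaining coordinate then gives $\beta(\|y\|)-v_1<th+tc_2\le10tc_2$. Using (5.4), we obtain
$$\delta\|y\|\le\beta(\|y\|)<14tc_2<28|v| .$$
As $t\to0_+$, the points $(y,v)\in E_0$ therefore tend to $0$ while $|v|>\delta\|y\|/28$. This contradicts (5.1). □

For submanifolds the result gives a complete answer. By a $C^1$ submanifold we mean a set which, near each of its points, is the graph of a $C^1$ map from an open subset of a closed subspace into a topological complement of that subspace. The dimension of the complement is the codimension.

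**Corollary 5.3.** *A $C^1$ submanifold $M$ of a Banach space is approximately convex at $\overline x\in M$ for every equivalent norm if and only if either its codimension at $\overline x$ is at most $1$, or it coincides near $\overline x$ with an affine subspace.*

*Proof.* The condition is sufficient by Proposition 2.2 and the remarks following Definition 2.1. Conversely, suppose the codimension is at least $2$, and let $T$ be the tangent space at $\overline x$. Every functional vanishing on $T$ belongs to $N^-(M,\overline x)$. Applying Theorem 5.1 to a closed neighborhood of $\overline x$ in $M$, we see that $M$ is convex around $\overline x$. Near $\overline x$ it is therefore contained in $\overline x+T$. Being locally a graph over $T$, it coincides with $\overline x+T$ near $\overline x$. □

In finite dimensions, the assumption on the normal cone can be replaced by an assumption on the size of the set. We denote by $\mathcal H^{n-1}$ the $(n-1)$-dimensional Hausdorff measure.

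**Corollary 5.4.** *Let $n\ge2$ and let $E$ be a closed subset of $\mathbb R^n$ with $\mathcal H^{n-1}(E)=0$. Then $E$ is approximately convex at $\overline x\in E$ for every norm if and only if it is convex around $\overline x$.*

*Proof.* Let $\overline x=0$. By Theorem 5.1, it suffices to show that $N^-(E,0)$ contains a plane when $E$ is approximately convex at $0$ for the Euclidean norm. In that case, for every $\varepsilon>0$ there is $\rho>0$ such that
$$d_E\big(z+t(z'-z)\big)\le\varepsilon t\|z'-z\|\qquad\text{for all }z,z'\in E\cap B(0,\rho),\ t\in[0,1]. \tag{5.5}$$
Let $T:=\{w:d_E(rw)=o(r)\text{ as }r\to0_+\}$. This cone is convex, by (5.5) with $t=1/2$. By (5.5) with $z=0$, it contains every limit of directions $z_j/\|z_j\|$ with $z_j\in E\setminus\{0\}$ and $z_j\to0$. Hence, if $L$ is the linear span of $T$, we have $L^\perp\subset N^-(E,0)$. It remains to exclude the case $\dim L\ge n-1$.

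In that case, let $\pi$ be the orthogonal projection onto $L$ and let $\overline B_L$ be the closed unit ball of $L$. The convex cone $T$ contains a set $w+2\overline B_L$. Fix $\varepsilon:=1/100$ and a corresponding $\rho$ in (5.5). By compactness, we can choose $r>0$ such that $r(\|w\|+3)<\rho$ and $d_E\le\varepsilon r$ on $r(w+2\overline B_L)$.

Given $\xi\in r(w+\overline B_L)$, let $z$ minimize over $E$ the function
$$\phi(x):=2\|\pi x-\xi\|+\|x-\xi\|,$$
which is coercive and Lipschitzian with rate $3$. Then $\|z-\xi\|\le\phi(z)\le3\varepsilon r$.

Suppose $\pi z\ne\xi$, and let $u$ be the unit vector in the direction of $\xi-\pi z$. Choose $z'\in E$ within $\varepsilon r$ of $\xi+ru$. Then $\|z'-z-ru\|\le4\varepsilon r$, and (5.5) gives $d_E(z+tru)\le6\varepsilon tr$ for $t\in[0,1]$. For small $t>0$ we also have $\phi(z+tru)\le\phi(z)-tr$. Thus some point of $E$ gives $\phi$ a value at most $\phi(z)-tr+18\varepsilon tr<\phi(z)$, a contradiction.

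Hence $\pi(E)$ contains a ball of $L$. Since $\pi$ is nonexpansive, $\mathcal H^{n-1}(E)>0$, contrary to the assumption. □

**Remark 5.5.** By Proposition 2.2, the plane in Theorem 5.1 cannot be replaced by a line, and the condition $\mathcal H^{n-1}(E)=0$ in Corollary 5.4 cannot be weakened to $\mathcal H^{n-1}(E)<\infty$. We have not characterized, among arbitrary closed sets, those which are approximately convex at a given point for all norms.
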